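# Spectral Clustering for Functional Data: Minimax Rates for the Normalized Cut

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-stage spectral clustering smooths $n$ curves, each measured with noise at $m$ points, and then partitions a Gaussian similarity graph. We study how much normalized cut is lost because the true curves are not observed. Ren, Lin, Sang and Wang proved that the loss vanishes under conditions that require $m\gg n^2$. For a fixed number of clusters, curves in a Hölder ball of order above one, sub-Gaussian errors, a common grid, and suitably scaled knots and bandwidth, we bound the expected error of the optimal cut value and the expected excess cut of the minimizing partition by a constant times $(nm)^{-1/2}+m^{-1}$. No relation between $n$ and $m$ is needed, nor any uniqueness, eigengap or margin condition. Under Gaussian errors and for large $n$, this rate is minimax for the partition, and it is minimax for the value when $n\le m$. When $m$ is bounded, no procedure has vanishing excess cut for every distribution of curves. We also obtain the earlier almost sure convergence under weaker assumptions.

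**Key words and phrases:** Functional data analysis; margin condition; minimax rate; normalized cut; spectral clustering.

## 1. Introduction

A common way to cluster curves is to expand them in a basis and cluster the fitted coefficients (Abraham et al., 2003). Ren et al. (2025) combined this step with the normalized cut of Shi and Malik (2000), in a procedure called two-stage functional data spectral clustering (TSFDSC). Their main result, Theorem 2.2, states that the optimal normalized cuts based on estimated and on true spline coefficients differ by $o(1)$ almost surely. It assumes smooth curves, errors with all moments, unique optimal partitions, similarities bounded away from zero, and
$$N_s^3n^2m^{-1}\log m\to0,\tag{1.1}$$
where $N_s$ is the number of knots. The theorem gives no rate, and the sparse case is left open in their Remark 2.2.

Related theory is mainly of two kinds. The first compares a sample with its population. Examples are von Luxburg et al. (2008) for spectral clustering, Terada and Yamamoto (2019) for the normalized cut, and Levrard (2015), who derived fast rates for $k$-means under a margin condition. Loustau (2012) treated noisy observations, and Yamamoto and Terada (2024) treated $k$-means for sparsely observed curves. The second kind compares a noisy graph with a noiseless one. El Karoui (2010) and Landa et al. (2021) studied kernel matrices under high-dimensional noise. Ageev and Aizenbud (2026) bounded the change of Laplacian eigenvalues on manifolds to first order in the size of the noise. In our problem a first-order bound can give no more than $m^{-1/2}$, the accuracy with which one coefficient of one curve is estimated.

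This paper makes three contributions.

1. We obtain the conclusion of Ren et al. (2025), uniformly over partitions, without smoothness, uniqueness or a lower bound on the similarities. For a fixed bandwidth and under their moment condition, (1.1) is replaced by $N_s^2n^{\zeta}/m=O(1)$ for any $\zeta>0$.
2. For uniformly Hölder curves on a common grid, with sub-Gaussian errors and suitable knots and bandwidth, we prove the rate $(nm)^{-1/2}+m^{-1}$. For $n\ge m$ this is the square of the first-order rate.
3. Under Gaussian errors, we show that no procedure finds partitions at a better rate. The lower bound allows arbitrary observation times, and it rules out a general consistency theorem for partitions of sparse data.

The fast rate arises because a nearly optimal partition cannot have many points near its own boundaries: otherwise, moving those points together would improve it. The proof uses the weighted kernel $k$-means form of the normalized cut (Dhillon et al., 2004). The exchange argument is a quantitative version of the fact that optimal quantizers put no mass on cell boundaries (Graf and Luschgy, 2000, Theorem 4.2); single-point exchanges were analyzed by Telgarsky and Vattani (2010). We turn it into a bound on the complexity of the set of nearly optimal partitions that remains valid for very small or nearly coincident clusters.

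Section 2 describes the procedure and states the results, and Section 3 discusses their scope. The proofs are in the Supplementary Materials that follow.

## 2. Main results

We observe
$$Y_{ij}=\eta_i(j/m_i)+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i .$$
The errors are i.i.d. copies of a variable $\epsilon$ with mean zero and variance $\sigma^2>0$, and they are independent of the curves. Put $m=\min_i m_i$. The number of clusters $Q\ge2$ is fixed, and $n\ge Q$. Upper bounds are proved conditionally on the curves, which may therefore be random or deterministic.

### 2.1 Curve recovery

Take the $N=N_s+p$ B-splines of order $p$ with $N_s$ equally spaced interior knots. Let $X_i$ be their $m_i\times N$ design matrix. Throughout, $N\le c_pm$, where $c_p>0$ is the constant of Lemma 1. Define
$$\widehat\beta_i=(X_i^\top X_i)^{-1}X_i^\top Y_i,\qquad \beta_i=\mathrm E(\widehat\beta_i\mid\eta_i),$$
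and let $\widehat\eta_i$ be the spline with coefficients $\widehat\beta_i$. If $\eta_i$ lies in the spline space, then $\beta_i$ is its coefficient vector.

### 2.2 Functional Data Spectral Clustering

We consider two pairs of true and estimated weights. The *coefficient graph* is the one used by TSFDSC:
$$\omega_{ij}=\exp\Big\{-\frac{\|\beta_i-\beta_j\|^2}{2\iota^2}\Big\},\qquad \widehat\omega_{ij}=\exp\Big\{-\frac{\|\widehat\beta_i-\widehat\beta_j\|^2}{2\iota^2}\Big\}.$$
In the *curve graph* the target does not depend on a basis:
$$\omega_{ij}=\exp\Big\{-\frac{\int_0^1(\eta_i-\eta_j)^2}{2h^2}\Big\},\qquad \widehat\omega_{ij}=\exp\Big\{-\frac{\sum_{k=1}^m(\widehat\eta_i-\widehat\eta_j)^2(k/m)}{2mh^2}\Big\}.$$
The diagonal weights equal one.

A *labeling* is a map $z:\{1,\dots,n\}\to\{1,\dots,Q\}$, with clusters $A_q=z^{-1}(q)$. It is a *partition* if no cluster is empty. The normalized cut of a partition, its minimum, and the excess cut are
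$$\mathcal N(z)=\sum_{q=1}^Q\frac{\sum_{i\in A_q}\sum_{j\notin A_q}\omega_{ij}}{\sum_{i\in A_q}\sum_{j=1}^n\omega_{ij}},\qquad \mathcal N^\star=\min_z\mathcal N(z),\qquad \mathcal E(z)=\mathcal N(z)-\mathcal N^\star .$$
Define $\widehat{\mathcal N}$, $\widehat{\mathcal N}^\star$ and $\widehat{\mathcal E}$ from $\widehat\omega$ in the same way, and let $\widehat z$ be any minimizer of $\widehat{\mathcal N}$. We control both $|\widehat{\mathcal N}^\star-\mathcal N^\star|$ and $\mathcal E(\widehat z)$, so the estimated partition may be evaluated on either set of weights.

### 2.3 Theoretical Results

The first result makes no assumption on the curves.

**Theorem 2.1.** *Consider the coefficient graph. Suppose that $\mathrm E|\epsilon|^r<\infty$ for some $r\ge2$, and that $N^2/(m\iota^2)=O(n^{-\zeta})$ for some $\zeta>4/r$. Then, almost surely as $n\to\infty$,*
$$\max_z|\widehat{\mathcal N}(z)-\mathcal N(z)|\to0 .$$
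*In particular, $\widehat{\mathcal N}^\star-\mathcal N^\star\to0$ and $\mathcal E(\widehat z)\to0$ almost surely.*

For fixed $\iota$, condition (1.1) gives $\zeta=2$. Hence Theorem 2.1 contains Theorem 2.2 of Ren et al. (2025), and any finite moment of order above two suffices in their regime.

The sharp rate uses the following assumptions, in which $\gamma\in(0,1]$ and $L,h,C_*>0$ are fixed.

**Assumption 2.1.** Every $\eta_i$ belongs to the ball $\mathcal F$ of functions with
$$\|\eta\|_\infty+\|\eta'\|_\infty+\sup_{x\ne y}\frac{|\eta'(x)-\eta'(y)|}{|x-y|^\gamma}\le L .$$

**Assumption 2.2.** The error $\epsilon$ is sub-Gaussian.

**Assumption 2.3.** All $m_i$ equal $m$, $p\ge2$, and $N\le C_*m^{1/2}$. For the coefficient graph, $\iota^2=Nh^2$. For the curve graph, $N\ge C_*^{-1}m^{1/(2+2\gamma)}$.

The scaling of $\iota$ reflects the fact that a spline $s$ with coefficients $\beta$ satisfies $\|\beta\|^2\asymp N\int s^2$. When $N$ is fixed, it allows any fixed $\iota$. Assumptions 2.1 and 2.3 imply that the true weights are bounded below.

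From now on, $c$, $C$ and $n_0$ denote positive constants depending only on $Q,p,\gamma,L,h,C_*$ and the law of $\epsilon$. Put
$$\rho=(nm)^{-1/2}+m^{-1}.$$

**Theorem 2.2.** *Under Assumptions 2.1–2.3, for either graph, there are random variables $Z_1,Z_2\ge0$ with $\mathrm E(Z_1+Z_2^2)\le C$ such that, simultaneously for all partitions $z$,*
$$|\widehat{\mathcal N}(z)-\mathcal N(z)|\le Z_1\rho+Z_2\sqrt{\mathcal E(z)/m}.\tag{2.1}$$
*Consequently,*
$$\mathrm E|\widehat{\mathcal N}^\star-\mathcal N^\star|\le C\rho,\qquad \mathrm E\,\mathcal E(\widehat z)\le C\rho,$$
*and every data-dependent partition $\widetilde z$ satisfies*
$$\mathrm E\,\mathcal E(\widetilde z)\le C\rho+2\,\mathrm E\,\widehat{\mathcal E}(\widetilde z).\tag{2.2}$$
*For the coefficient graph with unequal $m_i$, the same statements hold with $\rho+N/m$ in place of $\rho$.*

The lower bounds use only constant curves. For these the two true graphs coincide when $\iota^2=Nh^2$.

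**Theorem 2.3.** *Let the errors be Gaussian. Suppose that each curve is measured at no more than $m$ times, which are arbitrary but independent of the curves and the errors. Let $n\ge n_0$ and $m\ge1$. The suprema below are over constant curves $\eta_1,\dots,\eta_n\in\mathcal F$.*

*(i) Every data-dependent partition satisfies $\sup\mathrm E\,\mathcal E(\widetilde z)\ge c\rho$.*

*(ii) Every estimator $T$ satisfies $\sup\mathrm E|T-\mathcal N^\star|\ge c(nm)^{-1/2}$. If $m\ge\log^5n$, then*
$$\sup\mathrm E|T-\mathcal N^\star|\ge c\{(nm)^{-1/2}+(m\log n)^{-1}\}.$$

*(iii) For each fixed $m$ there is a distribution on $\mathcal F$ such that, for i.i.d. curves from it, every sequence of data-dependent partitions satisfies $\liminf_{n}\mathcal E(\widetilde z_n)\ge c/m$ almost surely.*

Thus, under Assumption 2.3 with Gaussian errors and $n\ge n_0$,
$$\inf_{\widetilde z}\ \sup_{\eta_1,\dots,\eta_n\in\mathcal F}\mathrm E\,\mathcal E(\widetilde z)\ \asymp\ \frac1{\sqrt{nm}}+\frac1m .$$
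The same rate is minimax for estimating $\mathcal N^\star$ when $n\le m$.

**Remark 2.1.** Part (iii) applies to partitions built from the estimated principal component scores of Yao et al. (2005), which TSFDSC uses for sparse data. For constant curves, the graph of the true unstandardized scores with bandwidth $h$ is the curve graph. A general sparse analogue of $\mathcal E(\widehat z)\to0$ is therefore false, however the scores are estimated.

### 2.4 Implementation

The choice $N\asymp m^{1/2}$ meets the conditions on $N$ for both graphs. It requires no knowledge of $\gamma$ or $\sigma$. In practice $\widehat{\mathcal N}$ is minimized only approximately, for example by applying $k$-means to Laplacian eigenvectors. Inequality (2.2) applies to the output of any such algorithm and separates its optimization error from the statistical error.

## 3. Discussion

Under the assumptions of Theorem 2.2, additional curves reduce the effect of measurement error until $n$ is of order $m$. Beyond that point the worst-case loss is of order $1/m$. It comes from a fraction $m^{-1/2}$ of curves lying within $m^{-1/2}$ of a cluster boundary, whose side cannot be determined from the data.

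Two questions are not settled here. For the value $\mathcal N^\star$ alone and $n\gg m$, our bounds match only up to a factor $\log n$, and only when $m\ge\log^5n$. We also do not bound the optimization error of the eigenvector relaxation.

## Supplementary Materials

For a nonempty set $A$, write
$$a(A)=\frac{\sum_{i,j\in A}\omega_{ij}}{\sum_{i\in A}\sum_{j=1}^n\omega_{ij}},$$
and put $a(\emptyset)=0$. Let $\mathcal A(z)=\sum_qa(A_q)$, so that $\mathcal N(z)=Q-\mathcal A(z)$ for partitions. Put $\mathcal A^\star=Q-\mathcal N^\star$, and define $\widehat a$ from $\widehat\omega$.

### S1 Proof of Theorem 2.1

**Lemma 1.** *There is $c_p>0$ such that, if $N\le c_pm$, all eigenvalues of $X_i^\top X_i$ lie between $cm_i/N$ and $Cm_i/N$.*

*Proof.* A spline $s$ with coefficients $\beta$ satisfies $\int s^2\asymp\|\beta\|^2/N$ by the stability of the B-spline basis (de Boor, 1978). Equivalence of norms for polynomials on each knot interval bounds the total variation of $s^2$ by $CN\int s^2$. Hence the Riemann sum $\|X_i\beta\|^2/m_i$ differs from $\int s^2$ by at most $C(N/m_i)\int s^2$. ∎

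**Lemma 2.** *Let $\omega_{ij}=\exp(-\|x_i-x_j\|^2/2)$ for arbitrary vectors $x_i$, and let $\widehat\omega$ be formed from $x_i+e_i$. Then*
$$\max_A|\widehat a(A)-a(A)|\le2\sqrt{2\log n}\,\max_i\|e_i\|.$$

*Proof.* Move the points along $x_i(t)=x_i+te_i$, $0\le t\le1$. Let $P_{ij}$ be the probability distribution on $A\times\{1,\dots,n\}$ proportional to $\omega_{ij}(t)$. Then
$$\Big|\frac{d}{dt}a(A)\Big|=\Big|\sum P_{ij}\{1_A(j)-a(A)\}\frac{d}{dt}\log\omega_{ij}\Big|\le2\max_i\|e_i\|\sum P_{ij}\|x_i(t)-x_j(t)\|.$$
Since $\omega_{ii}=1$, the normalizing sum of $P$ is at least $|A|$. Hence $\sum P_{ij}/\omega_{ij}(t)\le n$, and Jensen's inequality gives $\sum P_{ij}\|x_i(t)-x_j(t)\|^2\le2\log n$. Apply the Cauchy–Schwarz inequality and integrate in $t$. ∎

*Proof of Theorem 2.1.* By Lemma 1, each coordinate of $\widehat\beta_i-\beta_i$ is a linear form in the errors whose coefficient vector has squared norm at most $CN/m$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\mathrm E\|\widehat\beta_i-\beta_i\|^r\le C_r(N^2/m)^{r/2}$. By Lemma 2,
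$$\mathrm E\max_z|\widehat{\mathcal N}(z)-\mathcal N(z)|^r\le C_r\,n\Big(\frac{N^2\log n}{m\iota^2}\Big)^{r/2}.$$
This is summable in $n$ because $\zeta r/2>2$, so the maximum tends to zero almost surely. Both $|\widehat{\mathcal N}^\star-\mathcal N^\star|$ and $\mathcal E(\widehat z)/2$ are bounded by it. ∎

### S2 Proof of Theorem 2.2

Lemma 3 bounds two covering numbers, and Lemma 4 linearizes the cut. Lemma 5 is the margin property of nearly optimal partitions. Lemma 6 uses it to bound the linear term.

Since $0\le\mathcal N,\widehat{\mathcal N}\le Q$, we may assume that $m$ exceeds a constant. Put $\tau=m^{-1/2}$. Let $\Gamma=I/\iota$ for the coefficient graph and $\Gamma=\{X_1^\top X_1/(mh^2)\}^{1/2}$ for the curve graph. In both cases $\|\Gamma\|\le CN^{-1/2}$. Define
$$x_i=\Gamma\beta_i,\qquad e_i=\Gamma(\widehat\beta_i-\beta_i).$$
Then $\widehat\omega$ consists of the Gaussian weights of the points $x_i+e_i$. Until the last step we take $\omega_{ij}=\exp(-\|x_i-x_j\|^2/2)$, which is exact for the coefficient graph.

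We have $e_i=M_i\epsilon_i$, where $\epsilon_i=(\epsilon_{ij})_j$, $\|M_i\|\le C\tau$ and $\|M_i\|_F^2\le CN\tau^2\le C\tau$. Writing $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm,
$$\|\langle v,e_i\rangle\|_{\psi_2}\le C\tau\|v\|,\qquad \big\|\,\|e_i\|-\sigma\|M_i\|_F\big\|_{\psi_2}\le C\tau,\qquad \mathrm E\|(e_1,\dots,e_n)\|_{\rm op}^2\le C\tau^2(n+N).\tag{S.1}$$
The first two bounds are Proposition 2.6.1 and Theorem 6.3.2 of Vershynin (2018). The third follows from the first, independence, and a union bound over $1/4$-nets of the two unit spheres.

Let $\Phi(x)=e^{-\|x\|^2/2}(x^{\mathbf k}/\sqrt{\mathbf k!})_{\mathbf k}$, indexed by multi-indices $\mathbf k$, be the Gaussian feature map into $\mathcal H=\ell^2$. With $\Phi_i=\Phi(x_i)$ we have $\langle\Phi_i,\Phi_j\rangle=\omega_{ij}$. The derivative $D\Phi(x)$ is an isometry. For a sufficiently large constant $C'$, set
$$\mathcal K=C'\operatorname{conv}\{\pm\Phi_1,\dots,\pm\Phi_n\},\qquad \mathcal G=\{(\langle g,\Phi_i\rangle)_{i\le n}:\|g\|\le C'\}.$$

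**Lemma 3.** *Let $s=1+\gamma/2$. In a suitable orthonormal basis, $\sum_kk^{2s}x_{ik}^2\le C$ for every $i$. In particular $\omega_{ij}\ge c_0>0$. Moreover, for some $\kappa\in(0,1)$ and all $t\in(0,1]$, the set $\mathcal K$ in the norm of $\mathcal H$ and the set $\mathcal G$ in the maximum norm have $t$-nets with at most $\exp(Ct^{-\kappa})$ elements.*

*Proof.* By Lemma 1, the linear map $T_i:\eta_i\mapsto x_i$ satisfies $\|T_i\eta\|\le C\|\eta\|_\infty$. All the $T_i$ agree on splines. Each $\eta\in\mathcal F$ is uniformly within $CN^{-1-\gamma}$ of a spline and, by Jackson's theorem, within $Ck^{-1-\gamma}$ of the space $\mathcal P_k$ of polynomials of degree less than $k$ (de Boor, 1978). Hence $x_i$ is within $Ck^{-1-\gamma}$ of $T_1\mathcal P_k$ for $k\le N$.

Choose an orthonormal basis whose first $k$ vectors span a space containing $T_1\mathcal P_k$, for every $k\le N$. Then $\sum_{l>k}x_{il}^2\le Ck^{-2-2\gamma}$. Summing over dyadic blocks proves the first claim.

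Define $\Phi$ in this basis, and put $w(\mathbf k)=\prod_l(2l)^{k_l}$. Then
$$\sum_{\mathbf k}w(\mathbf k)^{2s}\Phi_{i,\mathbf k}^2\le\exp\Big\{\sum_l(2l)^{2s}x_{il}^2\Big\}\le C.$$
Fix $s'\in(1,s)$. For $y\ge1$,
$$\#\{\mathbf k:w(\mathbf k)\le y\}\le y^{s'}\prod_{l\ge1}\{1-(2l)^{-s'}\}^{-1}\le Cy^{s'}.$$
So all $\Phi_i$ lie within $t/(4C')$ of one subspace of dimension at most $Ct^{-s'/s}$. Projecting an element of $\mathcal K$ onto this subspace moves it by at most $t/4$. Projecting $g$ changes each $\langle g,\Phi_i\rangle$ by at most $t/4$. The volume bound for finite-dimensional balls now gives both nets, with any $\kappa\in(s'/s,1)$. ∎

Put
$$\mu_A=\frac1n\sum_{i\in A}\Phi_i,\qquad \mu=\frac1n\sum_{i=1}^n\Phi_i,\qquad \nu_A=\langle\mu_A,\mu\rangle.$$
Then $c_0|A|/n\le\nu_A\le|A|/n$ and $a(A)=\|\mu_A\|^2/\nu_A\le C|A|/n$.

On the cone generated by the $\Phi_i$, the function $v\mapsto\|v\|^2/\langle v,\mu\rangle$ is homogeneous. By the Cauchy–Schwarz inequality it is subadditive, with equality only for proportional vectors. It is therefore convex. Splitting a cluster cannot decrease $\mathcal A$, so $\mathcal A(z)\le\mathcal A^\star$ also for labelings with empty clusters.

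For a partition $z$, define
$$c_q=\frac{\mu_{A_q}}{\nu_{A_q}},\qquad f_q=2c_q-\|c_q\|^2\mu,\qquad \varphi_q=f_q-\sum_l\|c_l\|^2\mu_{A_l},\qquad \delta_{ql}=\|c_q-c_l\|.$$
Since $\|c_q\|\le1/c_0$, we have $\varphi_q\in\mathcal K$ and $\|\varphi_q-\varphi_l\|=\|f_q-f_l\|\le C\delta_{ql}\le C$. Set
$$g_{ql}(i)=\langle f_q-f_l,\Phi_i\rangle/\delta_{ql},$$
with $g_{ql}=0$ if $\delta_{ql}=0$. Then $g_{ql}\in\mathcal G$.

Finally, let $\xi_i=\min(\|e_i\|^2,1)$ and
$$\Delta_i=D\Phi(x_i)e_i-\tfrac12(\xi_i-\mathrm E\xi_i)\Phi_i,\qquad \Lambda(z)=\frac1n\sum_i\langle\varphi_{z(i)},\Delta_i\rangle .$$
The $\Delta_i$ are independent and centered. Since $\xi_i$ is a Lipschitz function of $\|e_i\|$, (S.1) gives $\|\langle v,\Delta_i\rangle\|_{\psi_2}\le C\tau\|v\|$.

**Lemma 4.** *We have $\mathrm E\max_z|\mathcal N(z)-\widehat{\mathcal N}(z)-\Lambda(z)|\le C\rho$. For unequal $m_i$ the bound is $C(\rho+N/m)$.*

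*Proof.* Write $\widehat\omega_{ij}=\omega_{ij}e^{\theta_{ij}}$, where
$$\theta_{ij}=-\langle x_i-x_j,e_i-e_j\rangle-\|e_i-e_j\|^2/2 .$$
In the basis of Lemma 3, put $R_i=\|e_i\|^2+(\sum_kk^{-2}e_{ik}^2)^{1/2}$. Then $|\langle x_j,e_i\rangle|\le CR_i$ for all $j$, so $|\theta_{ij}|\le C(R_i+R_j)$. By (S.1) and $N\le C_*/\tau$, the sub-exponential norm of $R_i$ is at most $C\tau$.

For a large constant $C_0$, let
$$B_i=R_i^2e^{C_0R_i},\qquad B=\frac1n\sum_iB_i,\qquad G=\frac1n\|(e_1,\dots,e_n)\|_{\rm op}^2.$$
For $m$ above a constant, $\mathrm E(B+G)\le C\tau^2(1+N/n)\le C\rho$.

Let $\ell_{ij}=\langle x_j-x_i,e_i\rangle-\xi_i/2$ and $\dot\omega_{ij}=\omega_{ij}(\ell_{ij}+\ell_{ji})$. Taylor's formula and $0\le\|e_i\|^2-\xi_i\le R_i^2$ give
$$\widehat\omega_{ij}=\omega_{ij}+\dot\omega_{ij}+\omega_{ij}\langle e_i,e_j\rangle+O(B_i+B_j).$$
The matrix $(\omega_{ij})$ is positive semidefinite with unit diagonal. By the Schur product theorem, $(\omega_{ij}\langle e_i,e_j\rangle)$ has operator norm at most $nG$. Since all weights are at most one, we also have $|\widehat\omega_{ij}-\omega_{ij}|+|\dot\omega_{ij}|\le C(R_i+R_j)$.

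Fix $A\neq\emptyset$ and put $y=|A|/n$. Let $U$ and $V$ be $n^{-2}$ times the numerator and denominator of $a=a(A)$, so that $V\ge c_0y$ and $a\le Cy$. Use hats and dots for the same sums of $\widehat\omega$ and $\dot\omega$, and put $\dot a=(\dot U-a\dot V)/V$. The preceding bounds and the Cauchy–Schwarz inequality yield
$$|\widehat U-U-\dot U|\le Cy(B+G),\qquad |\widehat V-V-\dot V|\le C(B+G),$$
$$|\widehat U-U|+|\dot U|\le Cy\sqrt{yB},\qquad |\widehat V-V|+|\dot V|\le C\sqrt{yB}.$$
We claim that
$$|\widehat a-a-\dot a|\le C(B+G).\tag{S.2}$$

Suppose first that $y\ge C_1B$, for a large constant $C_1$. Then $\widehat V\ge V/2$. In the identity
$$\widehat a-a=\{\widehat U-U-a(\widehat V-V)\}/\widehat V$$
the numerator is $O(y\sqrt{yB})$, so replacing the denominator by $V$ costs $O(B)$. Replacing the numerator by $\dot U-a\dot V$ then costs $O(B+G)$.

Suppose next that $y<C_1B$. Then $a+|\dot a|\le CB$, and it suffices to show $\widehat a\le CB$. This is clear if $B>1/4$. Otherwise $R_j\le1$ for at least three quarters of the indices, so $\widehat d_i:=n^{-1}\sum_j\widehat\omega_{ij}\ge ce^{-C_0R_i}$. Therefore
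$$\widehat a\le\frac{y^2}{n^{-1}\sum_{i\in A}\widehat d_i}\le\frac1n\sum_{i\in A}\widehat d_i^{-1}\le C(y+B)\le CB.$$
This proves (S.2).

Now replace each $\xi_i$ by $\xi_i-\mathrm E\xi_i$. On a common grid this changes $\dot\omega$ by a multiple of $\omega$, which leaves $\dot a$ unchanged. (El Karoui, 2010, used the same cancellation for Laplacians.) For unequal $m_i$, it changes $\dot a$ by at most $C\max_i\mathrm E\xi_i\le CN/m$.

After the replacement, $\dot\omega_{ij}=\langle\Delta_i,\Phi_j\rangle+\langle\Phi_i,\Delta_j\rangle$, and so
$$\dot a(A_q)=\frac1n\sum_{i\in A_q}\langle f_q,\Delta_i\rangle-\frac{\|c_q\|^2}{n}\sum_{i=1}^n\langle\mu_{A_q},\Delta_i\rangle .\tag{S.3}$$
These terms sum to $\Lambda(z)$. ∎

**Lemma 5.** *For every partition $z$, all labels $q,l$ and all $t\ge0$,*
$$\frac1n\sum_i\Big\{\max_r\langle f_r,\Phi_i\rangle-\langle f_{z(i)},\Phi_i\rangle\Big\}\le\mathcal E(z),\tag{S.4}$$
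$$\delta_{ql}\,\#\{i\in A_q:g_{ql}(i)\le t\}\le Cn\{t+\sqrt{\mathcal E(z)}\}.\tag{S.5}$$

*Proof.* Let $z'$ be any labeling, with clusters $A'_r$. Expanding squares, with $0/0=0$, gives
$$\mathcal A(z')=\frac1n\sum_i\langle f_{z'(i)},\Phi_i\rangle+\sum_r\frac{\|\mu_{A'_r}-\nu_{A'_r}c_r\|^2}{\nu_{A'_r}}.\tag{S.6}$$
The last sum vanishes for $z'=z$. Also $\mathcal A(z')-\mathcal A(z)\le\mathcal E(z)$. Letting $z'(i)$ maximize $\langle f_r,\Phi_i\rangle$ proves (S.4).

For (S.5), assume $\delta_{ql}>0$. Let $S$ be the set being counted, and obtain $z'$ by moving $S$ from cluster $q$ to cluster $l$. Since all $\nu_A\le1$, the last sum in (S.6) is at least
$$\|\mu_S-\nu_Sc_q\|^2+\|\mu_S-\nu_Sc_l\|^2\ge\tfrac12\nu_S^2\delta_{ql}^2 .$$
With $y=\delta_{ql}|S|/n$, we obtain $\mathcal E(z)\ge-ty+c_0^2y^2/2$. Solving for $y$ gives (S.5). ∎

**Lemma 6.** *There is a random variable $Z$ with $\mathrm EZ^2\le C$ such that $|\Lambda(z)|\le CZ\tau\{n^{-1/2}+\sqrt{\mathcal E(z)}\}$ for all partitions $z$.*

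*Proof.* For $u\in\mathcal H^n$, write $|u|^2=\sum_i\|u_i\|^2$ and $W(u)=\sum_i\langle u_i,\Delta_i\rangle$. Then $\|W(u)\|_{\psi_2}\le C\tau|u|$. We decompose $(\varphi_{z(i)})_i$ into vectors from one deterministic countable family.

*Step 1: the family.* Let $t$ range over $1,1/2,1/4,\dots$. A *sketch at scale $t$* consists of elements $v_q$, $q\le Q$, of the $t$-net of $\mathcal K$, and elements $\bar g_{ql}$, $q,l\le Q$, of the $t$-net of $\mathcal G$. There are at most $e^{H(t)}$ sketches, where $H(t)=Ct^{-\kappa}\ge1$.

A sketch determines a labeling $\bar z$: let $\bar z(i)$ be the smallest $l$ minimizing $\max_r\bar g_{rl}(i)$. It also determines the *sketch vector* $(v_{\bar z(i)})_i$. For $q\ne l$, order the set $\{\bar z=l\}$ by increasing $\bar g_{lq}$, breaking ties by index, and let $\mathrm{rk}_{lq}(i)\in\{1,2,\dots\}$ be the rank of $i$.

The family consists of the following vectors $u$, each with a weight $\lambda$.

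- (a) Sketch vectors at scale 1, with $\lambda=H(1)$, and differences of sketch vectors at scales $t/2$ and $t$, with $\lambda=3H(t/2)$.
- (b) Vectors $((v_q-v_l)1_S(i))_i$, with $\lambda=2H(t)+3k$. Here the sketch is at scale $t$, $q\neq l$, $k\ge1$ is an integer, and $S\subset\{\bar z=l\}$ satisfies $\sum_{i\in S}\mathrm{rk}_{lq}(i)\le k^2$.
- (c) Vectors $(v'_{z(i)}-v_{z(i)})_i$, with $\lambda=3H(t/2)+n\log Q$. Here $z$ is any labeling, and $v'$ and $v$ come from sketches at scales $t/2$ and $t$.

The number of sets of positive integers with sum at most $k^2$ is bounded by
$$e^k\prod_{j\ge1}(1+e^{-j/k})\le e^{2k}.$$
Hence $\sum e^{-\lambda}\le C$ over the whole family. Let $Z$ be the supremum of $|W(u)|/(\tau|u|\sqrt\lambda)$ over its nonzero members. A union bound gives $\mathrm P(Z>y)\le Ce^{-cy^2}$, so $\mathrm EZ^2\le C$.

*Step 2: coarse scales.* Fix $z$. Let $t_0$ be the smallest scale that is at least $\min\{1,n^{-1/2}+\sqrt{\mathcal E(z)}\}$. Since $\mathcal E(z)\le Q$,
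$$\sqrt{\mathcal E(z)}\le Ct_0,\qquad t_0\le2\{n^{-1/2}+\sqrt{\mathcal E(z)}\}.$$
At each scale $t$, choose a sketch with $\|v_q-\varphi_q\|\le t$ and $\|\bar g_{ql}-g_{ql}\|_\infty\le t$, and call its vector $u^t$. A label $l$ maximizing $\langle f_l,\Phi_i\rangle$ has $\max_rg_{rl}(i)\le0$. Therefore
$$g_{r\bar z(i)}(i)\le2t\quad\text{for all }r\text{ and }i.\tag{S.7}$$
Put $S_{ql}=\{i:z(i)=q,\ \bar z(i)=l\}$. For $t\ge t_0$, (S.5) and (S.7) give
$$\delta_{ql}|S_{ql}|\le Cnt.\tag{S.8}$$
It follows that
$$|u^t-(\varphi_{z(i)})_i|^2\le2nt^2+C\sum_{q,l}\delta_{ql}^2|S_{ql}|\le Cnt.$$
Telescoping with vectors of type (a), and using $\kappa<1$,
$$|W(u^{t_0})|\le CZ\tau\sum_{t\ge t_0}\sqrt{ntH(t)}\le CZ\tau\sqrt n.\tag{S.9}$$

*Step 3: correcting the labels.* Now take $t=t_0$ and fix $q\ne l$. We first show that, for $s\ge2t$,
$$\delta_{ql}\,\#\{j:\bar z(j)=l,\ g_{lq}(j)\le s\}\le Cns.\tag{S.10}$$
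Assume $\delta_{ql}>0$, and consider the indices in this set with $z(j)=r$. They satisfy $g_{rl}(j)\le s$ by (S.7). If $\delta_{rl}\ge\delta_{ql}/2$, apply (S.5) to the pair $(r,l)$. Otherwise $\delta_{rq}>\delta_{ql}/2$, and
$$\delta_{rq}g_{rq}(j)=\delta_{rl}g_{rl}(j)+\delta_{lq}g_{lq}(j)\le\tfrac32\delta_{ql}s .$$
Thus $g_{rq}(j)\le3s$, and (S.5) applies to the pair $(r,q)$. Summing over $r$ proves (S.10).

If $j$ is ranked no later than $i$, then $g_{lq}(j)\le2t+g_{lq}(i)_+$. So (S.10) gives $\delta_{ql}\,\mathrm{rk}_{lq}(i)\le Cn\{t+g_{lq}(i)_+\}$. By (S.8) and (S.4),
$$\delta_{ql}^2\sum_{i\in S_{ql}}\mathrm{rk}_{lq}(i)\le Cn\{t\,\delta_{ql}|S_{ql}|+n\mathcal E(z)\}\le Cn^2t^2.$$
If $S_{ql}\neq\emptyset$, let $k$ be the smallest integer whose square is at least this sum of ranks. Then $|S_{ql}|\le2k$, $k\le n$ and $\delta_{ql}k\le Cnt$.

The number $d=\|v_q-v_l\|$ is at most $C\delta_{ql}+2t$. Hence $d\le C$ and $dk\le Cnt$. The vector $u=((v_q-v_l)1_{S_{ql}}(i))_i$ is of type (b), so
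$$|W(u)|\le CZ\tau d\sqrt{k\{k+H(t)\}}\le CZ\tau\{nt+\sqrt{ntH(t)}\}\le CZ\tau(nt_0+\sqrt n).\tag{S.11}$$
Adding these vectors for all $q\ne l$ changes $u^{t_0}$ into $(v_{z(i)})_i$.

*Step 4: fine scales.* Keep the labeling $z$ and refine the $v_q$ toward $\varphi_q$. The increments are of type (c) and have norm at most $2t\sqrt n$. Their total contribution to $W$ is at most
$$CZ\tau\sqrt n\sum_{t\le t_0}t\{\sqrt{H(t)}+\sqrt n\}\le CZ\tau(\sqrt n+nt_0).$$
Together with (S.9) and (S.11), this gives $|n\Lambda(z)|\le CZ\tau(\sqrt n+nt_0)$. ∎

*Proof of Theorem 2.2.* Lemmas 4 and 6 give (2.1) for the coefficient graph, including the version for unequal $m_i$.

For the curve graph, let $g=\eta_i-\eta_j$, let $\mathbf g$ be its vector of grid values, and let $P$ project onto the columns of $X_1$. Then
$$h^2\|x_i-x_j\|^2=\frac{\|\mathbf g\|^2-\|(I-P)\mathbf g\|^2}{m}=\int_0^1g^2+O(m^{-1}+N^{-2-2\gamma}).$$
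The weights used above therefore differ from the true weights by factors $e^{O(1/m)}$. This changes $\mathcal N$ and $\mathcal E$ by $O(1/m)$ uniformly in $z$, and (2.1) follows after enlarging $Z_1$.

Put $R=Z_1\rho+Z_2^2/(2m)$, so that $\mathrm ER\le C\rho$. By (2.1), $|\widehat{\mathcal N}(z)-\mathcal N(z)|\le R+\mathcal E(z)/2$. Hence
$$\widehat{\mathcal N}(z)\ge\mathcal N^\star+\tfrac12\mathcal E(z)-R\quad\text{for all }z,\qquad \widehat{\mathcal N}^\star\le\mathcal N^\star+R.$$
These give $|\widehat{\mathcal N}^\star-\mathcal N^\star|\le R$ and $\mathcal E(z)\le2\widehat{\mathcal E}(z)+4R$, which prove the remaining claims. ∎

### S3 Proof of Theorem 2.3

Take $\eta_i\equiv hb\vartheta_i$ with $|\vartheta_i|\le2Q$. The constant $b>0$ is small, so that $\eta_i\in\mathcal F$. Extra measurements can only help, so assume that each curve has exactly $m$. The averages $\bar Y_i$ are then sufficient. They are independent and normal, with means $hb\vartheta_i$ and variance $\sigma^2/m$.

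We use the notation of Section S2 with $x_i=b\vartheta_i\in\mathbb R$, and write $f(\vartheta)=\langle f,\Phi(b\vartheta)\rangle$ for $f\in\mathcal H$. Formula (S.3) gives
$$\partial\mathcal A(z)/\partial\vartheta_i=n^{-1}\varphi'_{z(i)}(\vartheta_i)=O(1/n).\tag{S.12}$$

Let $\alpha_q=2q-3$ for $q\le Q$, and let $I=[-1/2,1/2]$. Call a configuration *$\varepsilon$-anchored* if at least $(1-\varepsilon)n/Q$ of the $\vartheta_i$ equal each $\alpha_q$ and all remaining points lie in $I$. The points in $I$ are called *free*.

**Lemma 7.** *There are $b,\varepsilon\in(0,1)$ with the following property. In an $\varepsilon$-anchored configuration, every labeling with $\mathcal A(z)\ge\mathcal A^\star-\varepsilon$ can be relabeled so that $A_q$ contains more than half of the points at $\alpha_q$, for each $q$. With these labels:*

*(i) $F=f_2-f_1$ satisfies $F'\ge2b^2$ on $I$ and has a zero $\vartheta^*\in[-1/8,1/8]$;*

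*(ii) $f_q\le f_2-b^2$ on $I$ for $q\ge3$;*

*(iii) $\varphi_2'-\varphi_1'\ge2b^2$ on $I$, even if $\varphi_1$ and $\varphi_2$ come from two different such labelings.*

*Proof.* Fix $b$, and take any sequence of configurations and labelings with $\varepsilon\to0$. Along a subsequence, $\mu_{A_q}\to\sum_r\pi_{qr}\Phi(b\alpha_r)$, where $\pi_{qr}\ge0$ and $\sum_q\pi_{qr}=1/Q$. The terms $a(A_q)$ converge as well; for vanishing clusters use $a(A)\le C|A|/n$.

The limiting value is at least that obtained by separating the anchors. By the equality case of subadditivity, each row of $\pi$ has at most one nonzero entry. Hence $\pi$ is $1/Q$ times a permutation matrix.

After relabeling, $f_q$ and $\varphi_q$ converge in $\mathcal H$, and hence in $C^1(I)$, to limits $f_q^0$ and $\varphi_q^0$ that do not depend on the sequence. We have $\varphi_2^0-\varphi_1^0=f_2^0-f_1^0$. With $d(\vartheta)=Q^{-1}\sum_re^{-b^2(\vartheta-\alpha_r)^2/2}$,
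$$f_q^0(\vartheta)=\frac{2e^{-b^2(\vartheta-\alpha_q)^2/2}}{d(\alpha_q)}-\frac{d(\vartheta)}{d(\alpha_q)^2}=2-d(\vartheta)-b^2(\vartheta-\alpha_q)^2+O(b^4)$$
in $C^1(I)$. Thus $f_2^0-f_1^0=4b^2\vartheta+O(b^4)$, and $f_2^0-f_q^0\ge6b^2-O(b^4)$ for $q\ge3$. For small $b$ the limits satisfy (i)–(iii) with strict inequalities. So (i)–(iii) hold for all sufficiently small $\varepsilon$. ∎

*Proof of Theorem 2.3.* In Steps 1 and 3, place $\lceil(1-\varepsilon)n/Q\rceil$ points at each anchor. This leaves $k\ge\varepsilon n/2$ free points.

*Step 1: the term $(nm)^{-1/2}$.* Put all free points at one location $\vartheta\in I$. By convexity, some optimal labeling keeps them together. By (S.4) and Lemma 7, their label is 1 or 2. It is 1 if $\vartheta<-1/8$ and 2 if $\vartheta>1/8$.

For $q=1,2$, the set of $\vartheta$ at which some optimal partition gives all free points the label $q$ is closed. The two sets cover $I$, so they meet at some $\vartheta_0\in[-1/8,1/8]$. Let $z_1$ and $z_2$ be the corresponding optimal partitions at $\vartheta_0$. By (S.12) and Lemma 7(iii), the derivative of $\mathcal A(z_2)-\mathcal A(z_1)$ in $\vartheta$ is at least $\varepsilon b^2$ there.

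For every partition, the second derivative of $\mathcal A(z)$ in $\vartheta$ is bounded by $C$, because $|\omega'_{ij}|+|\omega''_{ij}|\le C\omega_{ij}$. Let $u=(nm)^{-1/2}$, and use subscripts $0$ and $\pm$ for the locations $\vartheta_0$ and $\vartheta_0\pm u$. Then
$$\mathcal A_+^\star+\mathcal A_-^\star\ge\mathcal A_+(z_2)+\mathcal A_-(z_1)\ge2\mathcal A_0^\star+\varepsilon b^2u-Cu^2,$$
whereas $\mathcal A_+(z)+\mathcal A_-(z)\le2\mathcal A_0^\star+Cu^2$ for every $z$. For $n\ge n_0$ it follows that
$$\mathcal E_+(z)+\mathcal E_-(z)\ge cu\quad\text{for all }z,\qquad \max_\pm|\mathcal N_\pm^\star-\mathcal N_0^\star|\ge cu .$$
The three data distributions have pairwise Kullback–Leibler divergences at most $Ckmu^2\le C$. So the minimum of any two of their densities has integral at least $c$. Le Cam's two-point argument gives the lower bound $c(nm)^{-1/2}$ in (i) and (ii).

*Step 2: the term $1/m$, and part (iii).* Let $u=1/(4\sqrt m)$, and draw the $\vartheta_i$ independently as follows. Take each anchor with probability $(1-\varepsilon/2)/Q$. Otherwise take $t_i+us_i$, where $t_i$ is uniform on $u\mathbb Z\cap[-1/4,1/4]$ and $s_i$ is an independent uniform sign. The configuration is $\varepsilon$-anchored with probability at least $1-Qe^{-cn}$.

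Given $t_i$, the laws of $\bar Y_i$ for the two signs share a common component of mass $\pi_0>0$, which does not depend on $m$. Call a free point *erased* if its observation is drawn from that component. Condition on the anchor assignments, the $t_i$, the erasure indicators and the data. The signs of the erased points remain independent and uniform, while $\widetilde z$ is fixed.

Chernoff's and Hoeffding's inequalities show that, outside an event of probability $C\sqrt m\,e^{-cn/\sqrt m}$, the following holds. For every grid value $t$ and every label $q$, at least $cnu$ erased points with $t_i=t$ violate the equivalence
$$s_i=1\iff\widetilde z(i)=q.$$

Suppose that $\mathcal E(\widetilde z)\le\varepsilon$, and apply Lemma 7. Choose $t$ with $|t-\vartheta^*|\le u/2$, and let $q$ be the label that the lemma calls 2. For points with $t_i=t$ we have $s_iF(\vartheta_i)\ge b^2u$. By Lemma 7(i) and (ii), each violating point contributes at least $b^2u$ to the sum in (S.4). Hence $\mathcal E(\widetilde z)\ge cu^2$. The same bound is immediate if $\mathcal E(\widetilde z)>\varepsilon$. Therefore
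$$\mathrm P\{\mathcal E(\widetilde z)<c/m\}\le C\sqrt m\,e^{-cn/\sqrt m}.$$
For fixed $m$, the Borel–Cantelli lemma proves (iii). For $n\ge\max(m,n_0)$ the right side is at most $1/2$. For $n<m$ we have $1/m\le(nm)^{-1/2}$. Together with Step 1, this proves (i).

*Step 3: the term $(m\log n)^{-1}$.* By Step 1 we may assume $n\ge m\ge\log^5n$. We use priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011).

Let $K$ be an odd integer in $[\log n+3,\log n+5]$. Define $\chi$ on $[-1,1]$ by $\chi(\cos\theta)=-\sin(K\pi/2)\sin(K\theta)$, $0\le\theta\le\pi$. The substitution $x=\cos\theta$ gives
$$\int_{-1}^1x^j\chi(x)\,dx=0\quad(0\le j\le K-2),\qquad \int_{-1}^1|x|\chi(x)\,dx=\frac2{K^2-4}.$$

Start with the free points equally spaced in $I$. Let $\mathcal A_0^\star$ be the optimal value, and let $c_q$, $f_q$ and $\vartheta^*$ belong to an optimal partition. Put $u=c_*\sqrt{K/m}$ for a small constant $c_*$, and let $J=[\vartheta^*-u,\vartheta^*+u]\subset I$. The number of points in $J$ is of order $nu\ge c_*\sqrt n$.

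Under prior $j\in\{0,1\}$, replace the points in $J$ by $\vartheta_i'=\vartheta^*+uT_i$, where the $T_i$ are independent with density $(1+j\chi)/2$. Leave the other points unchanged. Write $\varsigma=u^2(nu)^{-1/2}$.

Under prior 0, match the old and new points in increasing order. The expected total displacement is at most $Cu\sqrt{nu}$. By (S.12), $\mathrm E|\mathcal A^\star-\mathcal A_0^\star|\le C\varsigma$.

Under prior 1, let $\mu'$ be the new mean feature. Completing the square as in (S.6), with the old centers $c_q$, gives
$$\mathcal A^\star\ge\frac1n\sum_i\max_qf_q(\vartheta'_i)-C\|\mu'-\mu\|,$$
while $\mathcal A_0^\star=n^{-1}\sum_i\max_qf_q(\vartheta_i)$. Since $\mathrm ET_i=0$, Taylor's formula at $\vartheta^*$ gives $\|\mu'-\mu\|\le Cu^3+R'$ with $\mathrm E|R'|\le C\varsigma$. On $J$, Lemma 7 shows that $\max_qf_q$ is an affine function plus
$$\tfrac12F'(\vartheta^*)|\vartheta-\vartheta^*|+O(u^2).$$
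Because $\mathrm E|T_i|\ge1/2+K^{-2}$, we conclude that
$$\mathcal A^\star\ge\mathcal A_0^\star+cu^2K^{-2}-Cu^3-R'',\qquad \mathrm E|R''|\le C\varsigma .$$
Here $uK^2\le Cc_*$, and $\varsigma K^2/u^2\to0$ as $n\to\infty$, uniformly in $m$. So for small $c_*$ and $n\ge n_0$, the value lies with probability at least $9/10$ in one of two half-lines, according to the prior. The half-lines are separated by $cu^2/K^2\ge c'/(m\log n)$.

Finally, each affected $\bar Y_i$, after standardization, is normal with mean $\lambda T_i$ and variance one, where $\lambda=(hb/\sigma)c_*\sqrt K$. Expanding the two mixture densities in Hermite polynomials bounds their squared $L^1$ distance by
$$4\sum_{j\ge K-1}\lambda^{2j}/j!\le e^{-2K}$$
for small $c_*$. The two laws of the full data are therefore within total variation distance $ne^{-K}\le e^{-3}$. Under one of the priors, any estimator then errs by at least half the separation with probability at least $1/4$. This completes the proof of (ii). ∎
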